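\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prb}{\mathsf{Pr}}
\newcommand{\tail}{\bar\Phi}
\newcommand{\ord}{\mathrm{ord}}

\title{On the Conservatism of Barrier Certificates for\\
Linear Gaussian Systems at Equilibrium:\\ An Extrapolation Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much accuracy is lost when finite-horizon safety is verified
with the dynamic-programming-based barrier certificate of Chen, Li and Yin.
We consider $n$-dimensional linear Gaussian systems that have spectral radius
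at most one, start at the origin, and must stay in a closed convex set for $T$
steps. Let $\kappa(n,T)$ be the supremum of the exponents $\kappa$ such that
every unsafe probability $p$ has a Borel certificate with bound at most
$Cp^{\kappa}$, where $C$ depends only on $n$, $T$ and $\kappa$. As
$n\to\infty$, we prove that $\kappa(n,T)\sim1/T$ for $T\le n^2/(2\ln n)$, that
$\kappa(n,T)\sim(\ln n)^2/(4n^2)$ when $T\ln n/n^2\to\infty$, and that
$\inf_T\kappa(n,T)\sim2\ln n/n^2$. We further show that arbitrary monotone,
time-varying rescalings of one barrier function improve each of these three
values by a factor of at most $4+o(1)$. The main tool is an extrapolation
inequality for impulse responses whose leading constants are optimal. Finally,
we give a ten-dimensional example with unsafe probability below
$1.1\times10^{-10}$ in which every certificate of Chen, Li and Yin returns a
bound above $0.1$.
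\end{abstract}

\section{Introduction}
The probability that a stochastic system leaves a safe set within $T$ steps is
given exactly by dynamic programming (DP), which uses one value function per
step \cite{abate}. Barrier certificates replace these functions by a single
one, at the price of returning only an upper bound
\cite{kushner,steinhardt,santoyo,xue24}. Safety requirements often concern very
small probabilities, so it matters how many orders of magnitude this price can
amount to.

Chen, Li and Yin \cite{chen} explained such certificates as affine rescalings
of one function that dominate the DP value functions. Their \emph{DP-based
safety barrier certificate} (DSBC) admits every rate $\alpha>0$ and every
offset $\beta\in\R$, and unifies the earlier conditions. Their experiments,
one of which is a Gaussian random walk, compare it with other certificates.
Two questions remain. How close is the best DSBC to the true probability? And
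how much could be gained from more flexible rescalings?

\textbf{Our Contributions: }
We answer both questions in the worst case for $n$-dimensional linear Gaussian
systems with spectral radius at most one, zero initial state and a closed
convex safe set. First, we construct an explicit Borel DSBC that certifies a
power of the true unsafe probability, up to a factor depending only on $n$,
$T$ and that power. The best exponent valid for all horizons is
\[
(2+o(1))\frac{\ln n}{n^2},\qquad n\to\infty .
\]
This value is approached at horizons $T\approx n^2/(2\ln n)$. Much longer
horizons are easier: if $T\ln n/n^2\to\infty$, the exponent is
$(\frac14+o(1))(\ln n)^2/n^2$. The matching examples consist of a chain of
integrators and one additional state. They apply to all Borel certificates, so
no choice of template or degree avoids them.

Second, we allow any nondecreasing rescaling of the barrier function at each
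step. In the regimes above, this gains a factor of at most $4+o(1)$ in the
exponent. Thus the order of the loss is caused by using one function, and not
by the particular conditions of \cite{chen}.

Both results come from a reduction to the following question: how fast can the
energy of an impulse response grow just after time $T$? We answer it with
optimal leading constants.

\textbf{Related Works: }
Time-varying certificates reduce the conservatism of time-invariant ones
\cite{mazouz1,mazouz2}. Converse theorems are known for finite-horizon safety
of uniformly elliptic diffusions \cite{xue26} and, by discounting, for
infinite-horizon reach-avoid problems \cite{xueong}. Our certificate is also
a discounted sum, a standard device, and its parameters lie in the range
$\alpha\le1$ introduced by Xue \cite{xue24}. We are not aware of earlier work
that determines the loss of the optimal certificate in terms of the dimension.

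Bounding an exponential sum by means of a small polynomial with prescribed
zeros is classical in Tur\'an's power sum method \cite{halasz,kos,erdelyi}.
Multiplying $n$ extremal polynomials with one prescribed zero each \cite{lsv}
bounds the one-step energy growth by $\exp((\pi^2/4+o(1))n^2/T)$ when
$T/n\to\infty$. We replace $\pi^2/4$ by any constant above the optimal value
$1$, at the cost of a bounded prefactor. To do so, we add potentials first and
pass to a polynomial only once. The potential is the one associated with a
zero of high multiplicity on the circle, a problem studied in \cite{lsv}, and
the passage uses Totik's barycenter method \cite{totik}. Zhang \cite{zhang}
recently proved extrapolation bounds of Chebyshev type for undamped sums
observed on an interval. Here we need damped modes and discrete observations,
and the latter are responsible for the worst horizon.

Section~\ref{sec:pre} collects the definitions and Section~\ref{sec:prob}
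states the problem. Section~\ref{sec:red} reduces it to extrapolation, which
is studied in Section~\ref{sec:ext}. Section~\ref{sec:main} proves the main
theorem. Section~\ref{sec:case} gives an example, and Section~\ref{sec:con}
concludes.

\section{Preliminary}\label{sec:pre}
\textbf{Notations: }
The indicator of a set $D$ is $\one_D$. We write $\tail(z)$ for the
probability that a standard normal variable exceeds $z$, so that
$\ln\tail(z)\sim-z^2/2$ as $z\to\infty$. For a transition kernel $\K$, we write
$\K\bv(x)=\int\bv(x')\K(\mathrm{d}x'\mid x)$. The $t$-fold iterate of a map
$\psi$ is $\psi^t$.

\subsection{Linear Gaussian Systems}
On $X=\R^n$, consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bw_t,
\end{equation}
where the $w_t$ are independent standard Gaussian vectors of any finite
dimension. Given a safe set $S$, let $U=X\setminus S$ and
$\tau=\inf\{t\ge0:x_t\in U\}$. The \emph{unsafe probability} over a horizon
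$T\ge1$ is $p=\Prb_{x_0}(\tau\le T)$.

\begin{mydef}
An instance $(A,B,S,x_0)$ is \emph{admissible} if $A$ has spectral radius at
most one, $S$ is closed and convex, and $x_0=0$.
\end{mydef}

\subsection{Barrier Certificates}
We use the following result, which holds for any transition kernel. For
$\alpha>0$ and $\beta\in\R$, put $\psi(y)=y/\alpha+\beta$, so that
$\psi^T(y)=\alpha^{-T}y+\beta\sum_{i=0}^{T-1}\alpha^{-i}$.

\begin{mylem}[Theorem 2 in \cite{chen} and its proof]\label{lem:dsbc}
A Borel function $\bv:X\to\R$ is a \emph{DSBC} for horizon $T$ if, for some
$\alpha>0$ and $\beta\in\R$,
\begin{enumerate}
\item $\bv\ge\one_U$;
\item $\K\bv\le\psi(\bv)$ on $S$;
\item $\psi^T(\bv)\ge1$ on $U$.
\end{enumerate}
In this case, $\Prb_x(\tau\le t)\le\psi^t(\bv(x))$ for all $x\in X$ and
$0\le t\le T$.
\end{mylem}

We call $\psi^T(\bv(x_0))$ the \emph{bound} of the DSBC. The next class keeps
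the single function but places no restriction on its rescaling other than
monotonicity.

\begin{mydef}
An \emph{ordered certificate} consists of a Borel function $\bv:X\to\R$ and
nondecreasing maps $f_0,\dots,f_T:\R\to\R$ such that $V_t=f_t\circ\bv$
satisfies $V_t\ge\one_U$ for $t\le T$, and $\K V_{t+1}\le V_t$ on $S$ for
$t<T$. Its bound is $V_0(x_0)$.
\end{mydef}

Backward induction gives $p\le V_0(x_0)$. By Lemma~\ref{lem:dsbc}, every DSBC
is an ordered certificate with $f_t=\psi^{T-t}$. The class also covers
time-varying parameters $\alpha_t,\beta_t$, truncation at one, and
time-varying powers or exponentials of $\bv$.

\section{Problem Formulation}\label{sec:prob}
Let $\bar p$ and $\bar p_{\ord}$ be the infima of the bounds over all DSBCs
and over all ordered certificates, respectively. Then
$p\le\bar p_{\ord}\le\bar p\le1$.

\begin{myprob}
Let $\kappa(n,T)$ be the supremum of all $\kappa>0$ for which there is a
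constant $C=C(n,T,\kappa)$ such that
\[
\bar p\le Cp^{\kappa}
\]
for every admissible instance of dimension $n$ with horizon $T$. Define
$\kappa_{\ord}(n,T)$ likewise with $\bar p_{\ord}$. Determine these exponents
for large $n$.
\end{myprob}

Clearly, $\kappa(n,T)\le\kappa_{\ord}(n,T)$. The exponent is the worst-case
fraction of the orders of magnitude of a small probability that can be
certified.

\section{From Barrier Certificates to Extrapolation}\label{sec:red}
A \emph{response of order $n$} is a sequence $g(k)=c^\top A^kb$, $k\ge0$,
where $b,c\in\R^n$ and $A\in\R^{n\times n}$ has spectral radius at most one.
For an integer $d\ge0$, let $\Gamma_n(T,d)$ be the least constant such that
\begin{equation}\label{eq:gamma}
\sum_{k<T+d}g(k)^2\le\Gamma_n(T,d)\sum_{k<T}g(k)^2
\end{equation}
for all responses of order $n$, and let it be $\infty$ if there is none. Note
that $\Gamma_n(T,0)=1$. In this section, we bound the exponents from both
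sides in terms of $\Gamma$. For $d\ge1$, put
\[
\theta_d=\frac{d}{T+d-1}.
\]

\subsection{Construction of a Certificate}
A discounted sum of unsafe probabilities is always a DSBC. Strong discounting
inflates the terms before time $T$, whereas weak discounting lets the terms
after time $T$ contribute. Inequality \eqref{eq:gamma} shows that the first of
these later terms are still small.

\begin{mythm}\label{thm:upper}
Let $d\ge1$ and $\kappa_0=\min\{\theta_d,1/\Gamma_n(T,d-1)\}$. If an
admissible instance satisfies $p\le\tail(z)$ for some $z\ge\sqrt2$, then
\begin{equation}\label{eq:upper}
\bar p\le2(T+d)\left(e+ez^2/n\right)^{n/2}e^{-\kappa_0z^2/2}.
\end{equation}
Consequently, $\kappa(n,T)\ge\kappa_0$.
\end{mythm}
\begin{proof}
We may assume that $\Gamma=\Gamma_n(T,d-1)$ is finite. Put $I=z^2/2$,
$\alpha=e^{-I/(T+d-1)}$, $\beta=0$ and
\[
\bv(x)=\sum_{t\ge0}\alpha^t\,\Prb_x(x_t\in U).
\]
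Since $\bv=\one_U+\alpha\K\bv$ and $\alpha<1$, this is a DSBC. Its bound is
$\sum_t\alpha^{t-T}\Prb_0(x_t\in U)$. The term $t=0$ vanishes because $p<1$.

The state $x_t$ is centered Gaussian with covariance
$\Sigma_t=\sum_{k<t}A^kBB^\top(A^k)^\top$. We claim that
\begin{equation}\label{eq:ell}
\{\Sigma_T^{1/2}\xi:|\xi|\le z\}\subseteq S.
\end{equation}
Otherwise, a point of norm at most $z$ can be strictly separated from the
closed convex set $\{\xi:\Sigma_T^{1/2}\xi\in S\}$. The complement of this set
then contains a half-space of Gaussian measure greater than $\tail(z)$, which
contradicts $p\le\tail(z)$.

If $\Sigma_t\preceq\rho\Sigma_T$ with $\rho\ge1$, then comparing support
functions in \eqref{eq:ell} shows that $\Sigma_t^{1/2}\xi\in S$ whenever
$|\xi|^2\le z^2/\rho$. For standard Gaussian $\xi$, we have
$\E e^{s|\xi|^2/2}=(1-s)^{-n/2}$. Markov's inequality with $s=z^2/(n+z^2)$
therefore gives
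\[
\Prb_0(x_t\in U)\le De^{-I/\rho},\qquad D=(e+ez^2/n)^{n/2}.
\]
We can take $\rho=1$ for $t\le T$. Applying \eqref{eq:gamma} to each column of
$B$, we can take $\rho=\Gamma$ for $t<T+d$.

Hence each term with $1\le t\le T$ is at most
$D\alpha^{1-T}e^{-I}=De^{-\theta_dI}$, and each term with $T<t<T+d$ is at most
$De^{-I/\Gamma}$. Since $I\ge1$, the remaining terms sum to at most
$\alpha^d/(1-\alpha)\le(T+d)e^{-\theta_dI}$. This proves \eqref{eq:upper}.

For $\kappa<\kappa_0$, the right side of \eqref{eq:upper} is at most
$C\tail(z)^\kappa$ for all $z\ge\sqrt2$. If $0<p\le\tail(\sqrt2)$, choose $z$
with $\tail(z)=p$. If $p=0$, let $z\to\infty$. Larger values of $p$ are
covered by $\bar p\le1$.
\end{proof}

\subsection{A Limit for All DSBCs}
Conversely, a DSBC cannot give a small bound if one failure mode acts
immediately and another becomes likely just after the horizon. The next lemma
holds for any kernel and initial state.

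\begin{mylem}\label{lem:two}
Let $F(t)=\Prb_{x_0}(\tau\le t)$ and $1\le d\le T$. Then
\[
\bar p\ge\min\left\{F(1)^{\theta_d}F(T+d)^{1-\theta_d},\
\tfrac13F(T+d)\right\}.
\]
\end{mylem}
\begin{proof}
Consider a DSBC with bound $J$. We may assume that $J<1$ and $F(1)>0$.

We first reduce to $\beta\ge0$. Condition 3) gives $\bv(x_0)<\bv(x)$ for all
$x\in U$, so $\iota:=\inf_X\bv=\inf_S\bv$. Condition 2) then gives
$\psi(\iota)\ge\iota$, and hence $0\le\iota\le J<1$. Let
$L(y)=(y-\iota)/(1-\iota)$, and replace $\bv$ by $L\circ\bv$ and $\psi$ by
$L\circ\psi\circ L^{-1}$. All three conditions are preserved. The new offset
is $L(\psi(\iota))\ge0$, and the new bound is $L(J)\le J$.

Case 1: $\alpha\le1$.\quad
Here $\psi(y)\ge y$ for $y\ge0$, so $\bv$ is a DSBC for every horizon. Thus
$F(t)\le y_t:=\psi^t(\bv(x_0))$ for all $t\ge1$. The sequence $y_t$ is
nondecreasing, so $y_{t+1}/y_t=1/\alpha+\beta/y_t$ is nonincreasing. In other
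words, $\ln y_t$ is concave. Since $T=\theta_d+(1-\theta_d)(T+d)$, we obtain
$J=y_T\ge F(1)^{\theta_d}F(T+d)^{1-\theta_d}$.

Case 2: $\alpha>1$.\quad
Let $W=\psi^T(\bv)$. Then $W\ge\one_U$, $W\ge\psi^T(0)$, and
$\K W\le\psi(W)$ on $S$. Since $\psi(y)-y$ is decreasing, on $S$ we have
\[
\K W-W\le\psi^{T+1}(0)-\psi^T(0)=\beta\alpha^{-T}\le J/T.
\]
Thus $W$ is a DSBC with parameters $(1,J/T)$ for every horizon. It follows
that $F(T+d)\le J+(T+d)J/T\le3J$.
\end{proof}

\begin{mythm}\label{thm:lower}
For $n\ge2$ and $1\le d\le T$,
\[
\kappa(n,T)\le\theta_d+1/\Gamma_{n-1}(T,d).
\]
\end{mythm}
\begin{proof}
Let $0<\rho<\Gamma_{n-1}(T,d)$. By scaling, there is a response
$g(k)=c^\top A_0^kb$ of order $n-1$ with
\begin{equation}\label{eq:norm}
\sum_{k<T}g(k)^2\le1,\qquad\sum_{k<T+d}g(k)^2=\rho.
\end{equation}
For $z>0$, consider the admissible instance with state
$(y,\xi)\in\R\times\R^{n-1}$ given by
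\begin{equation}\label{eq:hard}
\begin{gathered}
y_{t+1}=w_t^{(1)},\qquad\xi_{t+1}=A_0\xi_t+bw_t^{(2)},\\
S=\{(y,\xi):|y|\le z,\ |c^\top\xi|\le z\}.
\end{gathered}
\end{equation}
A union bound gives $p\le4T\tail(z)$. On the other hand, $F(1)\ge2\tail(z)$
and $F(T+d)\ge2\tail(z/\sqrt\rho)$. As $z\to\infty$, Lemma~\ref{lem:two}
yields
\[
\bar p\ge\exp\left(-(\theta_d+1/\rho+o(1))z^2/2\right).
\]
Hence $\kappa(n,T)\le\theta_d+1/\rho$. Now let $\rho$ increase to
$\Gamma_{n-1}(T,d)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} remains true for strictly stable systems with compact
polytopic safe sets. Indeed, replacing $A_0$ by $(1-\epsilon)A_0$ changes
$\rho$ arbitrarily little. Intersecting $S$ with a large cube keeps
$p\le5T\tail(z)$ and can only increase $F$.
\end{remark}

\begin{remark}
Without the spectral condition, or with an arbitrary initial state, no
positive exponent is valid for all horizons. In the first case, take a large
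scalar $A_0$ and $d=1$ in \eqref{eq:hard}. This limits the exponent to $1/T$
in dimension two. In the second case, let $\xi_t=(1,t)$ be a noiseless double
integrator and require its second coordinate to be at most $T$. Then
$F(T+1)=1$, and Lemma~\ref{lem:two} limits the exponent to $1/T$ in dimension
three.
\end{remark}

\subsection{A Limit for All Ordered Certificates}
For ordered certificates, the concavity used above is no longer available.
What remains is that $V_t$ does not increase when a state is replaced by one
with a smaller value of $\bv$. We use this to splice a short piece of a fast
run into a run that fails slightly too late.

\begin{mythm}\label{thm:ord}
For $n\ge2$ and $1\le d\le T$,
\[
\kappa_{\ord}(n,T)\le\frac{4dT}{(T-d+1)^2}+\frac1{\Gamma_{n-1}(T,d)}.
\]
\end{mythm}
\begin{proof}
Take $g$ and $\rho$ as in \eqref{eq:norm}. In \eqref{eq:hard}, replace the
first equation by $y_{t+1}=y_t+w_t^{(1)}$ and the first constraint by
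$|y|\le z\sqrt T$. We still have $p\le4T\tail(z)$.

Fix an ordered certificate. Replace $V_t$ by $\min\{V_t,1\}$, set $\bv=+\infty$
on $U$, and freeze every run when it enters $U$. Then $V_t=1$ on $U$, the
inequality $\K V_{t+1}\le V_t$ holds everywhere for the frozen kernel, and
\begin{equation}\label{eq:order}
\bv(x)\ge\bv(x')\ \Longrightarrow\ V_t(x)\ge V_t(x')\quad\text{for all }t.
\end{equation}
Let $N=\lfloor(T+d)/(2d)\rfloor\ge(T-d+1)/(2d)$. Choose integers
$0=t_0<\dots<t_N=T+d$ with gaps of at least $2d$.

\textbf{Two Runs: }
Let $\mathsf{Q}$ be the law of the noise of two independent runs from the
origin, with the following shifted means. The slow run has $T+d$ steps, and
its noise $w_k^{(2)}$ has mean $zg(T+d-1-k)/\rho$. The fast run has $Nd$
steps, and its noise $w_k^{(1)}$ has mean $z\sqrt T/(Nd)$. All other means are
zero. Let $Z_i$ be the state of the slow run at time $t_i$, and let $Z_i'$ be
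the state of the fast run at time $id$.

Without freezing, the final value of $c^\top\xi$ in the slow run has mean $z$,
and the final value of $y$ in the fast run has mean $z\sqrt T$. Hence
$Z_N,Z_N'\in U$ with probability at least $1/4$. For $0\le i<N$, define
\begin{gather*}
C_i=\{\bv(Z_i)\ge\bv(Z_i')\},\quad
D_i=\{\bv(Z_{i+1}')\ge\bv(Z_{i+1})\},\\
E_i=C_i\cap D_i\cap\{Z_N\in U\}.
\end{gather*}
The event $C_0$ always holds. If $Z_N,Z_N'\in U$, then $E_i$ holds for the
largest $i<N$ for which $C_i$ holds. We can therefore fix an index $i$ with
$\mathsf{Q}(E_i)\ge1/(4N)$.

\textbf{Splicing: }
Obtain a law $\mathsf{P}$ from $\mathsf{Q}$ by resetting to zero the noise
means of the slow run outside $[t_i,t_{i+1})$, and those of the fast run
inside $[id,(i+1)d)$. Put $t'=t_i+d+(T+d-t_{i+1})\le T$. Under $\mathsf{P}$,
\begin{align*}
V_0(0)&\ge\E V_{t_i}(Z_i)
\overset{(a)}{\ge}\E[\one_{C_i}V_{t_i}(Z_i')]\\
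&\overset{(b)}{\ge}\E[\one_{C_i}V_{t_i+d}(Z_{i+1}')]\\
&\overset{(a)}{\ge}\E[\one_{C_i\cap D_i}V_{t_i+d}(Z_{i+1})]\\
&\overset{(b)}{\ge}\E[\one_{C_i\cap D_i}V_{t'}(Z_N)]\ge\mathsf{P}(E_i).
\end{align*}
The steps (a) use \eqref{eq:order}. The first step and the steps (b) iterate
$\K V_{t+1}\le V_t$. In each of them, the noise involved is centered and is
independent of the indicator and of the starting state.

\textbf{Change of Measure: }
The laws $\mathsf{P}$ and $\mathsf{Q}$ are Gaussian with identity covariance.
Their means are at distance at most $\Delta$, where
\[
\Delta^2=z^2\left(\frac{T}{N^2d}+\frac1\rho\right).
\]
By the Neyman--Pearson lemma,
$\mathsf{P}(E_i)\ge\tail\big(\Delta+\tail^{-1}(\tfrac1{4N})\big)$. This number
does not depend on the certificate, so it bounds $\bar p_{\ord}$ from below.
Letting $z\to\infty$ gives $\kappa_{\ord}(n,T)\le T/(N^2d)+1/\rho$, and the
claim follows.
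\end{proof}

\section{Extrapolation of Impulse Responses}\label{sec:ext}
It remains to estimate $\Gamma_n(T,d)$. From now on, let
\[
\mu=n^2/T.
\]

\subsection{An Upper Bound for All Responses}
We first build a polynomial that annihilates the response and whose modulus
varies little over the unit disk.

\begin{mylem}\label{lem:poly}
For $0<\epsilon\le1/2$, there is a constant $c_\epsilon$ with the following
property. Let $T\ge2n/\epsilon$, $M=(1-\epsilon)T/n$, and let
$\lambda_1,\dots,\lambda_n\in\mathbb{C}$ have modulus at most one. Then there
is a polynomial $Q(u)=q(u)\prod_j(1-\lambda_ju)$ with $\deg q=T-n$ such that,
for $0\le r\le1-1/T$,
\begin{equation}\label{eq:poly}
\ln\frac{\max_{|u|=1}|Q(u)|}{\min_{|u|=r}|Q(u)|}
\le c_\epsilon+\frac nM\left(\frac{1+M^{-2}}2+\frac r{1-r}\right).
\end{equation}
\end{mylem}
\begin{proof}
\textbf{One Zero: }
Note that $M\ge1/\epsilon$. For $|u|<1$, define
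\begin{gather*}
\zeta(u)=\frac{1+u}{1-u},\qquad Y(u)=\sqrt{\zeta(u)^2+M^2-1},\\
H(u)=Y(u)-\zeta(u),\qquad
\varphi(u)=\exp\int_0^u\frac{M-Y(s)}{2s}\,\mathrm{d}s,
\end{gather*}
with the principal square root. These functions are analytic, since
$\operatorname{Re}\zeta>0$ and $Y(0)=M$. Both $Y$ and $\zeta$ have positive
real part, and their imaginary parts have the sign of $\operatorname{Im}u$.
Hence $|Y-\zeta|\le|Y+\zeta|$. Since $H=(M^2-1)/(Y+\zeta)$, it follows that
$|H|\le M$ and $\operatorname{Re}H>0$. Also, $H(0)=M-1$.

For $0\le\omega\le\pi$, we have
\[
\partial_\omega\ln|\varphi(re^{\mathrm{i}\omega})|
=\tfrac12\operatorname{Im}Y(re^{\mathrm{i}\omega})\ge0.
\]
By conjugate symmetry, $\varphi(r)\le|\varphi(u)|\le\varphi(-r)$ on $|u|=r$.
For $0\le s<1$, we have $Y(\pm s)^2=M^2\pm4s/(1\mp s)^2$. Using
$\sqrt{1+a}\le1+a/2$ for $a\ge0$, and $1-\sqrt{1-a}\le a(1+a)/2$ for
$0\le a\le1$, we get
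\[
\frac{Y(s)-M}{2s}\le\frac1{M(1-s)^2},\quad
\frac{M-Y(-s)}{2s}\le\frac{1+M^{-2}}{M(1+s)^2}.
\]
Integration gives
\begin{equation}\label{eq:phi}
-\frac{|u|}{M(1-|u|)}\le\ln|\varphi(u)|\le\frac{1+M^{-2}}{2M}.
\end{equation}

\textbf{Superposition: }
Let $\ell_u(\omega)=\ln|1-ue^{-\mathrm{i}\omega}|$ and $|\lambda|\le1$. The
bounded function $H$ has boundary values almost everywhere. Expanding $\ell_u$
in its Fourier series gives
\begin{align*}
&\frac1{2\pi}\int_0^{2\pi}\ell_u(\omega)
\operatorname{Re}H(\lambda e^{\mathrm{i}\omega})\,\mathrm{d}\omega\\
&\quad=-\operatorname{Re}\int_0^{\lambda u}\frac{H(s)-H(0)}{2s}\,\mathrm{d}s
=\ln\frac{|\varphi(\lambda u)|}{|1-\lambda u|},
\end{align*}
where the last step uses $(\zeta(s)-1)/(2s)=1/(1-s)$. Define a measure on
$[0,2\pi]$ by
\[
\mathrm{d}\nu=\Big(\epsilon T+\sum_{j=1}^n
\operatorname{Re}H(\lambda_je^{\mathrm{i}\omega})\Big)
\frac{\mathrm{d}\omega}{2\pi}.
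\]
Its mass is $\epsilon T+n(M-1)=T-n$. Since $\ell_u$ has mean zero,
\begin{equation}\label{eq:pot}
\int\ell_u\,\mathrm{d}\nu
=\sum_{j=1}^n\ln\frac{|\varphi(\lambda_ju)|}{|1-\lambda_ju|}.
\end{equation}

\textbf{Discretization: }
Split $[0,2\pi]$ into $T-n$ intervals $I_k$ of $\nu$-mass one. Each has length
at most $2\pi/(\epsilon T)$. Put
\[
\omega_k=\int_{I_k}\omega\,\mathrm{d}\nu,\qquad
q(u)=\prod_k(1-ue^{-\mathrm{i}\omega_k}).
\]
Let $|u|\le1-1/T$. We have
$|\ell_u''(\omega)|\le|e^{\mathrm{i}\omega}-u|^{-2}$. The distance
$|e^{\mathrm{i}\omega}-u|$ is at least $1/T$, so it varies on each $I_k$ by a
factor of at most $\Lambda=1+2\pi/\epsilon$. In the Taylor expansion of
$\ell_u$ at $\omega_k$, the linear term has zero $\nu$-integral over $I_k$.
Therefore,
\begin{align*}
\Big|\ln|q(u)|-\int\ell_u\,\mathrm{d}\nu\Big|
&\le\frac12\sum_k|I_k|^2\max_{I_k}|\ell_u''|\\
&\le\frac{\pi\Lambda^2}{\epsilon T}
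\int_0^{2\pi}\frac{\mathrm{d}\omega}{|e^{\mathrm{i}\omega}-u|^2}\\
&=\frac{2\pi^2\Lambda^2}{\epsilon T(1-|u|^2)}
\le\frac{2\pi^2\Lambda^2}{\epsilon}=:c'.
\end{align*}
By \eqref{eq:pot}, $\ln|Q(u)|$ is within $c'$ of
$\sum_j\ln|\varphi(\lambda_ju)|$ for $|u|\le1-1/T$. Finally, $\deg Q\le T$, so
the maximum principle for $u^TQ(1/u)$ gives
\[
\max_{|u|=1}|Q|\le(1-1/T)^{-T}\max_{|u|=1-1/T}|Q|,
\]
and $(1-1/T)^{-T}\le4$. Now \eqref{eq:phi} proves \eqref{eq:poly} with
$c_\epsilon=2c'+\ln4$.
\end{proof}

\begin{mythm}\label{thm:ext}
For $0<\epsilon\le1/2$, there is a constant $C_\epsilon$ such that, for all
$n\ge2$, $T\ge2n/\epsilon$ and $1\le d\le T$,
\begin{equation}\label{eq:ext}
\ln\Gamma_n(T,d)\le C_\epsilon+(1+3\epsilon)
\left(\mu+4\sqrt{\mu(d-1)}\right).
\end{equation}
\end{mythm}
\begin{proof}
Let $g(k)=c^\top A^kb$ be a response of order $n$, and let
$G(u)=\sum_kg(k)u^k$ for $|u|<1$. Apply Lemma~\ref{lem:poly} to the
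eigenvalues of $A$. By Cramer's rule, $\det(I-uA)G(u)$ is a polynomial of
degree less than $n$. Hence $QG$ is a polynomial of degree less than $T$.

Write $G=G_0+u^TG_1$ with $\deg G_0<T$. Then $-u^TQG_1$ is the part of $QG_0$
of degree at least $T$. With $\|\cdot\|$ denoting the Euclidean norm of the
coefficients, Parseval's identity gives
$\|QG_1\|\le\|G_0\|\max_{|u|=1}|Q|$. Applying it again on $|u|=r$, we obtain
\[
r^{2(d-1)}\sum_{k<d}g(T+k)^2
\le\frac{\max_{|u|=1}|Q|^2}{\min_{|u|=r}|Q|^2}\sum_{k<T}g(k)^2,
\]
where the factor $r^{2(d-1)}$ is one if $d=1$.

Choose $r=y/(1+y)$ with $y=\sqrt{(d-1)/\mu}$. Since $y\le T/2$, we have
$r\le1-1/T$. Moreover, $r^{-2(d-1)}\le\exp(2\sqrt{\mu(d-1)})$ and
$n/M=\mu/(1-\epsilon)$. By \eqref{eq:poly},
\[
\Gamma_n(T,d)\le1+\exp\Big(2c_\epsilon+
\frac{(1+\epsilon^2)\mu+4\sqrt{\mu(d-1)}}{1-\epsilon}\Big).
\]
The claim follows from $(1+\epsilon^2)/(1-\epsilon)\le1+3\epsilon$.
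\end{proof}

\subsection{Matching Lower Bounds from Integrator Chains}
Let $A$ be the $n\times n$ matrix with ones on the diagonal and subdiagonal
and zeros elsewhere. Then $A^ke_1=\big(\binom k0,\dots,\binom k{n-1}\big)^\top$.
Hence every real polynomial in $k$ of degree less than $n$ is a response of
order $n$. These responses show that the coefficients $1$ and $4$ inside the
last parentheses of \eqref{eq:ext} cannot be lowered.

We use the Hahn polynomials with both parameters zero
\cite[Sec.~9.5]{koekoek}. For $0\le k<T$, they are
\begin{equation}\label{eq:hahn}
P_k(x)=\sum_{j=0}^k(-1)^j\binom kj\binom{k+j}j
\frac{\binom xj}{\binom{T-1}j}.
\end{equation}
They are orthogonal for the counting measure on $\{0,\dots,T-1\}$, with
squared norms
\[
h_k=\frac{TR_k}{2k+1},\qquad R_k=\prod_{i=1}^k\frac{T+i}{T-i}.
\]
The Chu--Vandermonde identity gives $P_k(-1)=R_k$.

\begin{mylem}\label{lem:hahn}
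\begin{enumerate}
\item If $T<n$, then $\Gamma_n(T,1)=\infty$. If $T\ge n$, then
\[
\Gamma_n(T,1)\ge\binom{T+n}n\Big/\binom Tn\ge e^{n^2/(T+1/2)}.
\]
\item Let $s=\sqrt{\mu d}$. Along any sequence of triples $(n,T,d)$ with
$s\to\infty$, $s=o(n)$ and $\mu=o(s)$, we have
$\ln\Gamma_n(T,d)\ge(4-o(1))s$.
\end{enumerate}
\end{mylem}
\begin{proof}
We use responses $g(k)=P(T-1-k)$ with $\deg P<n$. Their values at times
$T,\dots,T+d-1$ are $P(-1),\dots,P(-d)$.

For 1) with $T<n$, take $P(x)=\prod_{i=0}^{T-1}(x-i)$. For $T\ge n$, take
$P=\sum_{k<n}(2k+1)P_k$. By orthogonality,
\[
\frac{P(-1)^2}{\sum_{x=0}^{T-1}P(x)^2}=\sum_{k<n}\frac{(2k+1)R_k}T.
\]
Put $\rho_k=\binom{T+k}k/\binom Tk=\prod_{i=0}^{k-1}\frac{T+i+1}{T-i}$. The
$k$-th term of the sum equals $\rho_{k+1}-\rho_k$, so the ratio of the two
sums in \eqref{eq:gamma} is $\rho_n$. For the second inequality, apply
$\ln(a/b)\ge2(a-b)/(a+b)$, valid for $a\ge b>0$, to each factor of $\rho_n$.

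For 2), fix $0<\epsilon<1/4$. Let $\mathcal{J}$ be the set of integers in
$[(1-\epsilon)n,n)$, and take
\[
P=|\mathcal{J}|^{-1/2}\sum_{k\in\mathcal{J}}P_k/\sqrt{h_k},
\]
which has norm one. Eventually, $T\ge2n$, $|\mathcal{J}|\ge\epsilon n/2$, and
$j:=\lfloor s\rfloor\le\epsilon n$. For $k\in\mathcal{J}$, we then have
$\ln R_k\le\sum_{i\le k}4i/T\le2\mu$, so $h_k\le Te^{2\mu}/n$.

At negative integers, all terms of \eqref{eq:hahn} are positive. Keeping only
the $j$-th term, for $k\in\mathcal{J}$ and $(1-\epsilon)d\le i\le d$ we get
\[
P_k(-i)\ge\frac{((k-j)^2i/T)^j}{(j!)^2}
\ge\frac{((1-2\epsilon)^3s^2)^j}{(j!)^2}=:L.
\]
There are at least $\epsilon d$ such integers $i$. Hence
\[
\Gamma_n(T,d)\ge\epsilon d\,|\mathcal{J}|\,\frac{nL^2}{Te^{2\mu}}
\ge\tfrac12\epsilon^2s^2e^{-2\mu}L^2.
\]
By Stirling's formula, $\ln L=(2+3\ln(1-2\epsilon)+o(1))s$. Since $\epsilon$
is arbitrary, the proof is complete.
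\end{proof}

\section{Computation of the Optimal Exponents}\label{sec:main}
We now combine the last two sections to obtain the main result.

\begin{mythm}\label{thm:main}
Let $n\to\infty$, and let the horizon $T$ depend on $n$. For admissible
instances, the following hold.
\begin{enumerate}
\item If $T\le n^2/(2\ln n)$, then $\kappa(n,T)=(1+o(1))/T$.
\item If $T\ln n/n^2\to\infty$, then
\[
\kappa(n,T)=\Big(\frac14+o(1)\Big)\frac{(\ln n)^2}{n^2}.
\]
\item Over all horizons,
\[
\inf_{T\ge1}\kappa(n,T)=(2+o(1))\frac{\ln n}{n^2}.
\]
\end{enumerate}
In each case, replacing $\kappa$ by $\kappa_{\ord}$ multiplies the value by a
factor between $1$ and $4+o(1)$.
\end{mythm}
\begin{proof}
Fix $0<\eta<1$. We let $\eta\to0$ at the end.

\textbf{Upper Bounds: }
In case 1), take $d=1$. Lemma~\ref{lem:hahn} gives
$\Gamma_{n-1}(T,1)\ge(1-o(1))n^2$, so $1/\Gamma_{n-1}(T,1)=o(1/T)$.
Theorems~\ref{thm:lower} and~\ref{thm:ord} yield $\kappa\le(1+o(1))/T$ and
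$\kappa_{\ord}\le(4+o(1))/T$. The choice $T=\lfloor n^2/(2\ln n)\rfloor$ gives
the upper bounds in case 3).

In case 2), we have $\mu=o(\ln n)$. Take
\[
d=\left\lceil(1+\eta)^2\,\frac{T(\ln n)^2}{4n^2}\right\rceil.
\]
Then $d\to\infty$, $d=o(T)$, and $(n-1)\sqrt{d/T}\sim\frac12(1+\eta)\ln n$.
By Lemma~\ref{lem:hahn}, eventually $\Gamma_{n-1}(T,d)\ge n^2$. The same two
theorems yield $\kappa\le(1+o(1))d/T$ and $\kappa_{\ord}\le(4+o(1))d/T$.

\textbf{Lower Bounds: }
Theorem~\ref{thm:upper} with $d=1$ gives $\kappa\ge1/T$, which settles case
1). In cases 2) and 3), put, respectively,
\[
\kappa_1=(1-\eta)^2\frac{(\ln n)^2}{4n^2}
\quad\text{and}\quad
\kappa_1=2(1-\eta)\frac{\ln n}{n^2}.
\]
We show that $\kappa(n,T)\ge\kappa_1$ for large $n$. This is clear if
$T\le1/\kappa_1$, so assume that $T>1/\kappa_1$. Let $d$ be the least integer
with $\theta_d\ge\kappa_1$. Then
\[
1\le d-1\le\kappa_1T/(1-\kappa_1)\le T.
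\]
For fixed $\epsilon$ and large $n$, we have $T\ge2n/\epsilon$, and
Theorem~\ref{thm:ext} gives
\[
\ln\Gamma_n(T,d-1)\le C_\epsilon+(1+3\epsilon)
\Big(\mu+4n\sqrt{\tfrac{\kappa_1}{1-\kappa_1}}\Big).
\]
In case 2), $\mu=o(\ln n)$ and the second term in the last parentheses is
$(2(1-\eta)+o(1))\ln n$. In case 3), $\mu<2(1-\eta)\ln n$ and the second term
is $O(\sqrt{\ln n})$, uniformly in $T$. Choose $\epsilon$ with
$(1+3\epsilon)(1-\eta)<1$. Since $\ln(1/\kappa_1)\sim2\ln n$, in both cases
$\Gamma_n(T,d-1)\le1/\kappa_1$ for large $n$. Theorem~\ref{thm:upper} now
gives $\kappa_{\ord}(n,T)\ge\kappa(n,T)\ge\kappa_1$.
\end{proof}

\section{Case Study}\label{sec:case}
Theorem~\ref{thm:main} is asymptotic, but the loss is already large in
moderate dimension.

\textbf{Example: }
Take $T=20$, as in the Gaussian example of \cite{chen}, and $n=10$. In
\eqref{eq:hard}, let $\xi$ be a chain of nine integrators and let $z=7$.
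Choose $c$ so that $g(k)$ is proportional to $\sum_{j=0}^8(2j+1)P_j(19-k)$ and
$\sum_{k<20}g(k)^2=1$. By the proof of Lemma~\ref{lem:hahn}, the variance of
$c^\top\xi_{21}$ is
\[
\rho=\binom{29}9\Big/\binom{20}9=\frac{10015005}{167960}>59.6.
\]
The true unsafe probability satisfies
\[
p\le80\,\tail(7)<1.1\times10^{-10}.
\]
However, $F(1)\ge2\tail(7)>2.5\times10^{-12}$ and
$F(21)\ge2\tail(7/\sqrt\rho)>0.364$. Lemma~\ref{lem:two} with $d=1$ gives
\[
\bar p\ge\min\big\{(2.5\times10^{-12})^{0.05}\,0.364^{0.95},\
0.364/3\big\}>0.1.
\]
Hence the sum-of-squares program for DSBCs in \cite{chen} cannot certify
$90\%$ safety for this system, for any degree and any value of $\alpha$.

\section{Conclusion}\label{sec:con}
We studied DP-based safety barrier certificates for linear Gaussian systems
with spectral radius at most one, zero initial state and a closed convex safe
set. Over all horizons, the worst-case exponent that they certify is
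$(2+o(1))\ln n/n^2$, and monotone rescalings of one function cannot raise it
above $(8+o(1))\ln n/n^2$. Our guarantee uses a Borel certificate and gives no
bound on the degree of a polynomial one. We also leave open the exact constant
for ordered certificates, the transition at horizons of order $n^2/\ln n$
above $n^2/(2\ln n)$, and the corresponding question for reach-avoid
specifications.

\end{document}
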